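\documentclass[10pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Ex}{\mathbb{E}}

\title{Low SNR sum capacity of the $K$ user symmetric Gaussian interference channel with strong interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the $K$ user SISO Gaussian symmetric interference channel (IC) with signal-to-noise ratio (SNR) $P$ and real cross gain $\sqrt a$. For $a\ge1$, we show that the sum capacity in nats is at most
\[
\min\{KP,\ \ln(1+aKP)+(\sqrt a-1)^2KP\},
\]
and that its ratio to this expression tends to one as $P\to0$, uniformly in $K$ and $a$. In particular, the expression is the exact limit of the sum capacity when $K\to\infty$ with the total power $KP$ fixed. The limit is achieved by letting all transmitters send sparse combinations of the columns of one common matrix. In this limit, $a\ge4$ makes interference harmless at every total power, whereas Gaussian point-to-point (p2p) codes need $a$ to be exponential in the total power. Next, we show that Gaussian p2p codes are strictly suboptimal for every $K\ge3$, every $P>0$ and every $a>1$ in the strong interference regime. Finally, for $1/4\le a<1$, we determine the many user limit of the sum capacity to within two nats.
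\end{abstract}

\section{Introduction}
Strong interference is the best understood case of the two user Gaussian interference channel (IC). If the cross links are at least as strong as the direct links, a receiver that has decoded its own message can decode the other one too. Gaussian point-to-point (p2p) codes with joint decoding then achieve the capacity~\cite{Ca75,Sa81,HaKo81}. With three or more users this argument fails. After removing its own signal, a receiver is left with a sum of interfering signals, and the sum may have less entropy than the messages behind it.

Lattice codes exploit this possibility. For the $K$ user symmetric IC with SNR $P$ and interference-to-signal ratio $a$, they remove the effect of interference when $a\ge(1+P)^2/P$~\cite{SJVJ08}. Structured codes also give the generalized degrees of freedom of this channel~\cite{JaVi10}, and its sum capacity to within an additive gap outside a small set of gains~\cite{OEN14}. These results say little at low SNR, where the threshold of~\cite{SJVJ08} diverges and the gap exceeds the rates. Upper bounds at finite SNR are developed in~\cite{Nam15}, and the capacity is known for three users under a mixture of strong and very strong interference~\cite{ChSe10}.

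Baccelli, El Gamal and Tse found the region achieved by Gaussian p2p codes~\cite{BGT11}. Bae, Lee and Kang evaluated it in closed form for the $K$ user symmetric IC and used it to define interference regimes~\cite{BLK12}. They found that p2p codes together with TDMA compare well with the rate splitting scheme of~\cite{ETW08} at moderate SNR. They also noted that optimality of p2p codes under strong interference is not established for more than two users, and expected a trend similar to the two user case. This leaves the question of what the capacity is in that regime, and whether a simple strategy achieves it.

In this paper, we answer the question at low SNR for any number of users. For $a\ge1$, the sum capacity is
\begin{equation}\label{eq:main}
(1-o(1))\min\{KP,\ \ln(1+aKP)+(\sqrt a-1)^2KP\}
\end{equation}
as $P\to0$, uniformly in $K$ and $a$. The total power $KP$ is unrestricted, so the aggregate interference need not be small. The rate of Gaussian p2p codes is given by the same expression without the term $(\sqrt a-1)^2KP$. For fixed $a>1$, they therefore grow logarithmically in the total power where the capacity grows linearly. We also show that they are strictly suboptimal at every SNR when $K\ge3$ and $a>1$ lies in the strong interference regime. For $a<1$ we obtain approximate results in the many user limit.

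In the strategy behind~\eqref{eq:main}, all transmitters select columns of the same matrix, called the dictionary. A receiver finds the columns that were sent and recognizes its own by their amplitude. It never needs to learn which interferer sent which column. The strategy combines on-off signaling~\cite{Ve90} with sparse superposition codes~\cite{JoBa12}. The saving from not identifying the users of a common codebook comes from unsourced random access~\cite{Po17}, and the closest construction we know is the common dictionary scheme of~\cite{FJC21} for that single receiver problem. Our contribution is to use this saving as interference alignment and to prove a matching converse.

Section~\ref{sec:model} gives the upper bound and the achievable rates. Section~\ref{sec:strong} treats $a\ge1$, and Section~\ref{sec:weak} treats $a<1$. Section~\ref{sec:con} contains concluding remarks.

\section{$K$ user SISO Gaussian IC}\label{sec:model}
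\subsection{Interference regimes and the sum rate of the p2p scheme}
For $K\ge2$, consider the channel
\begin{equation}
Y_i=X_i+\sum_{j\ne i}g_{ij}X_j+Z_i,\qquad i=1,\dots,K,
\end{equation}
where $Z_i\sim\mathcal{CN}(0,1)$, the gains $g_{ij}$ are real and positive, and each input has average power at most $P$. Unless stated otherwise the channel is symmetric, i.e., $g_{ij}=g=\sqrt a$. We write $Q=KP$ for the total power and $C(K,P,g)$ for the sum capacity in nats. The largest symmetric rate is $C(K,P,g)/K$.

Since the gains are real, one use of this channel amounts to two uses of the real channel with noise $\mathcal N(0,1)$ and power $P$. All proofs use the real channel, with rates counted per two real uses. The letter $Z$ denotes independent standard Gaussian noise of the appropriate dimension.

Time sharing among the $K$ element subsets of $K+1$ users shows that $C(K,Q/K,g)$ is nondecreasing in $K$. It is at most $K\ln(1+Q/K)\le Q$. Hence we can define the many user sum capacity
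\begin{equation}
C_\infty(Q,g)=\lim_{K\to\infty}C(K,Q/K,g).
\end{equation}
As in~\cite{BLK12}, the p2p scheme is the better of Gaussian p2p codes and TDMA. Its rate is computed there.
\begin{itemize}
\item \textbf{The sum rate of the p2p scheme}
\begin{equation}\label{eq:p2p}
C^{p2p}=\begin{cases}
\max\big\{K\ln\big(1+\frac{P}{1+(K-1)aP}\big),\ \ln(1+KP)\big\},& a<1,\\
\min\big\{K\ln(1+P),\ \ln(1+P+(K-1)aP)\big\},& a\ge1.
\end{cases}
\end{equation}
\end{itemize}
The strong interference regime of~\cite{BLK12} is defined by
\begin{equation}\label{eq:strong}
a\ge1,\qquad 1+P+(K-1)aP<(1+P)^K.
\end{equation}
For larger $a$, every user achieves its interference-free rate.

\subsection{Upper bound on the sum rate}
Let $X_1,\dots,X_K\in\mathbb R^n$ be independent, finitely supported and centered, with $\Ex\|X_j\|^2\le nP$. This covers the codewords of any code, because subtracting means changes no mutual information and does not increase power. By Fano's inequality, it suffices to bound $\frac2n\sum_iI(X_i;Y_i)$.

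For a finitely supported vector $W$, let $F(W)=\frac2n[h(W+Z)-h(Z)]$. Then $F(W)\le\ln(1+\Ex\|W\|^2/n)$. For $0<t\le t'$ we also have
\begin{equation}\label{eq:scale}
F(tW)\le F(t'W)\le F(tW)+2\ln(t'/t).
\end{equation}
The first inequality is data processing, and the second follows from $h(t'W+Z)\le h(t'W+(t'/t)Z)$.

The idea is to compare the received signals with their average. As in~\cite{PoWu16}, the comparison rests on the regularity of a Gaussian smoothed density.

\begin{lemma}\label{lem:avg}
Let $W,\Delta_1,\dots,\Delta_k$ be finitely supported and arbitrarily dependent, with $\sum_i\Delta_i=0$. Then
\begin{equation}
\sum_iF(W+\Delta_i)\le kF(W)+\frac1n\sum_i\Ex\|\Delta_i\|^2.
\end{equation}
\end{lemma}
\begin{proof}
Let $f$ be the density of $V=W+Z$. The function $\ln f(y)+\|y\|^2/2$ is the logarithm of a sum of exponentials of affine functions, so it is convex. Hence
\[
-\ln f(V+\Delta_i)\le-\ln f(V)-\langle\nabla\ln f(V),\Delta_i\rangle+\tfrac12\|\Delta_i\|^2.
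\]
The gradient terms cancel when we sum over $i$. Take expectations and use $h(V+\Delta_i)\le-\Ex\ln f(V+\Delta_i)$.
\end{proof}

For a set $T$ of users, let $S_T=\sum_{j\in T}X_j$. Define $D_k$ as the average of
\[
\tfrac2nI(X_i;X_i+gS_{T\setminus\{i\}}+Z)
\]
over all $T$ with $|T|=k$ and all $i\in T$. Removing interferers cannot decrease this mutual information, so
\begin{equation}\label{eq:DK}
\frac2n\sum_iI(X_i;Y_i)=KD_K\le\sum_{k=1}^KD_k.
\end{equation}

\begin{lemma}\label{lem:D}
Let $c_K=\sum_{k=1}^{K-1}(1-1/k)$. If $g\ge1$, then
\begin{equation}\label{eq:tele}
\sum_{k=1}^KD_k\le\ln(1+P+(K-1)g^2P)+c_K(g-1)^2P.
\end{equation}
For every $g>0$ and $1\le k\le K$,
\begin{equation}\label{eq:single}
kD_k\le\ln(1+g^2kP)+(1-g)^2kP+2(1-g)^+/g.
\end{equation}
\end{lemma}
\begin{proof}
Let $g_k=g+(1-g)/k$. Let $u_k$, $v_k$ and $w_k$ be the averages of $F(X_i+gS_{T\setminus\{i\}})$, $F(gS_T)$ and $F(g_kS_T)$ over $|T|=k$ and $i\in T$. With $v_0=0$, we have $D_k=u_k-v_{k-1}$.

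Apply Lemma~\ref{lem:avg} with $W=g_kS_T$ and $\Delta_i=(1-g)(X_i-S_T/k)$ for $i\in T$. Then $W+\Delta_i=X_i+gS_{T\setminus\{i\}}$, and independence gives
\[
\sum_{i\in T}\Ex\|\Delta_i\|^2=(1-g)^2\Big(1-\frac1k\Big)\sum_{i\in T}\Ex\|X_i\|^2.
\]
Therefore
\begin{equation}\label{eq:uw}
u_k\le w_k+(1-g)^2(1-1/k)P.
\end{equation}

If $g\ge1$, then $0<g_k\le g$, so $w_k\le v_k$ by~\eqref{eq:scale}. Using~\eqref{eq:uw} for $k<K$, the sum telescopes to $\sum_kD_k\le u_K+c_K(g-1)^2P$. The Gaussian bound on $u_K$ gives~\eqref{eq:tele}.

For any $g$, \eqref{eq:scale} gives $k(w_k-v_k)\le2(1-g)^+/g$. Moreover, $k(v_k-v_{k-1})$ is the average over $T$ of $\frac2n\sum_{i\in T}I(X_i;gS_T+Z)$. By independence of the inputs, this is at most $v_k\le\ln(1+g^2kP)$. Combining these two bounds with~\eqref{eq:uw} gives~\eqref{eq:single}.
\end{proof}

Define
\begin{equation}
\Phi(Q,g)=\min\{Q,\ \ln(1+g^2Q)+(g-1)^2Q\}.
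\end{equation}

\begin{theorem}\label{thm:conv}
For all $K\ge2$, $P>0$ and $g\ge1$,
\begin{equation}\label{eq:conv}
C(K,P,g)\le\ln(1+P+(K-1)g^2P)+c_K(g-1)^2P.
\end{equation}
Moreover, $C(K,P,g)\le\Phi(KP,g)$.
\end{theorem}
\begin{proof}
The first claim follows from~\eqref{eq:DK} and~\eqref{eq:tele}. The second follows from $c_K\le K$, $g\ge1$ and $C(K,P,g)\le KP$.
\end{proof}

Since $c_2=0$, the bound~\eqref{eq:conv} reduces to the strong interference bound of~\cite{Sa81,HaKo81} for two users.

\subsection{Achievable rates of simple transmission schemes}
Suppose that $X_1,\dots,X_K\in\mathbb R^n$ are conditionally independent given a time sharing variable $A$, and that $\Ex\|X_j\|^2\le nP$. Random coding over blocks of length $n$, with each receiver decoding only its own message, achieves the rates $R_i=\frac2nI(X_i;Y_i|A)$~\cite[Ch.~6]{ElKi11}.

We bound mutual information from below by binary tests. If an event $\mathcal G$ has probability $\alpha$ under $P_1$ and $\beta$ under $P_2$, data processing gives
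\begin{equation}\label{eq:test}
D(P_1\|P_2)\ge\alpha\ln(1/\beta)-h_b(\alpha),
\end{equation}
where $h_b$ is the binary entropy. We apply this to terms of $I(U;Y)=\sum_u\Pr(U=u)D(P_{Y|U=u}\|P_Y)$, all of which are nonnegative.

The first scheme is scalar on-off keying.

\begin{lemma}\label{lem:ook}
Let $d=\min\{1,g-1\}$. As $P\to0$, we have $C(K,P,g)\ge(1-o(1))d^2KP$, uniformly in $K$ and $g\ge1$.
\end{lemma}
\begin{proof}
We may assume $g>1$. Let $E$ be the larger root of $2Ee^{-E}=d^2P$. Since $d\le1$, $E\to\infty$ uniformly in $g$. Take $n=1$. Each user sends $b=\sqrt{2E}/d$ with probability $e^{-E}$ and zero otherwise, which uses power $P$.

The interference lies in $gb\mathbb Z$, whose distance from $b+gb\mathbb Z$ is $db=\sqrt{2E}$. Let $\mathcal G$ be the event that $Y_i$ is within $E^{1/4}$ of $b+gb\mathbb Z$. Then $\Pr(\mathcal G|X_i=b)\ge\Pr(|Z|\le E^{1/4})\to1$, and
\[
\Pr(\mathcal G)\le e^{-E}+\Pr(|Z|\ge\sqrt{2E}-E^{1/4})\le e^{-(1-o(1))E}.
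\]
By~\eqref{eq:test}, $2I(X_i;Y_i)\ge(1-o(1))2Ee^{-E}=(1-o(1))d^2P$.
\end{proof}

On-off keying provides the linear term of $\Phi$, and p2p codes provide the logarithmic term. The second scheme obtains both terms from the same energy.
\begin{itemize}
\item \textbf{The common dictionary scheme}\\
Fix $\rho,E>0$ and $0<s<1$ with $2\rho sE=P$. Let $N=\lfloor\rho n\rfloor$, and let $A$ be an $n\times N$ matrix with independent $\mathcal N(0,1/n)$ entries, known to all terminals. User $j$ sends $X_j=A\mathbf B_j$. The entries of $\mathbf B_1,\dots,\mathbf B_K$ are independent, and each equals $\sqrt{2E}$ with probability $s$ and zero otherwise.
\end{itemize}
The power constraint holds because $\Ex\|X_j\|^2=2NsE\le nP$.

To evaluate this scheme we use the mutual information formula for random linear estimation. It was predicted in~\cite{Ta02,GuVe05} and first proved, under additional conditions, in~\cite{RePf19,BDMK16}. We need the general version of~\cite[Theorem~1]{BKMMZ19}, in the form written in~\cite[Theorem~1.1]{BMMK18}. Let $U$ be a nonconstant, finitely supported real variable, and let $\mathbf U$ consist of $N$ independent copies of $U$, independent of $A$. Put $J_U(\eta)=2\rho I(U;\sqrt\eta U+Z)$ and $v=\rho\Ex U^2$. The formula states that
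\begin{equation}\label{eq:rs}
\lim_{n\to\infty}\frac2nI(\mathbf U;A\mathbf U+Z|A)
=\inf_{\eta\ge0}\ \sup_{0\le x\le v}\{J_U(\eta)+\ln(1+x)-\eta x\}.
\end{equation}
Carrying out the supremum and using $0\le J_U'\le v$, the right side becomes
\begin{equation}\label{eq:psi}
\Psi(U)=\min_{0<\eta\le1}\{J_U(\eta)+\varphi(\eta)\},\qquad\varphi(\eta)=\eta-1-\ln\eta.
\end{equation}
We will use repeatedly that, for $x\ge0$,
\begin{equation}\label{eq:leg}
\eta x+\varphi(\eta)\ge\ln(1+x),\quad\text{with equality only at }\eta=\frac1{1+x}.
\end{equation}

\begin{lemma}\label{lem:dict}
Let $B_j$ be one entry of $\mathbf B_j$, and put $U_i'=\sum_{j\ne i}g_{ij}B_j$ and $U_i=B_i+U_i'$. The common dictionary scheme achieves
\begin{equation}
R_i=\Psi(U_i)-\Psi(U_i')\ge2\rho I(B_i;\sqrt{\eta_i}U_i+Z),
\end{equation}
where $\eta_i$ is any minimizer in~\eqref{eq:psi} for $U_i$.
\end{lemma}
\begin{proof}
We have $I(X_i;Y_i|A)=h(A\mathbf U_i+Z|A)-h(A\mathbf U_i'+Z|A)$, so~\eqref{eq:rs} gives the equality. Using $\eta_i$ as a trial point for $\Psi(U_i')$ gives $R_i\ge J_{U_i}(\eta_i)-J_{U_i'}(\eta_i)$, which is the stated lower bound.
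\end{proof}

We now let the number of users grow. The next theorem does not require equal cross gains.

\begin{theorem}\label{thm:ach}
Fix $Q>0$ and $0<g\le\bar g<\infty$. For integers $k\ge0$, let $\delta_k$ be the distance from $1$ to the interval $[kg,k\bar g]$. Suppose that
\begin{equation}
0\le R<\min_{k\ge0}\{k\ln(1+g^2Q)+\delta_k^2Q\}.
\end{equation}
For all sufficiently large $K$, with $P=Q/K$, every user achieves the rate $R/K$ on every channel whose cross gains lie in $[g,\bar g]$. The input distribution does not depend on the individual gains.
\end{theorem}
\begin{proof}
Choose $0<r<\ln(1+g^2Q)$ such that $R'=\min_k\{kr+\delta_k^2Q\}>R$. Note that $R'\le Q$, since $\delta_0=1$. Set
\[
E=\ln K,\qquad p=e^{-rE/Q},\qquad s=p/K,\qquad 2\rho p=Q/E.
\]
Then $2\rho sE=P$. Take any sequence of admissible channels and receivers $i$ with $K\to\infty$. Write $U=U_i$, $\eta=\eta_i$ and $Y=\sqrt\eta U+Z$. It suffices to prove $\liminf KR_i\ge R'$.

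We first show that $\eta\to1$. Let $\xi$ be the indicator of $U\ne0$. Then $p\ge\Pr(\xi=1)=(1-o(1))p$ and $\Ex[U^2|\xi=1]=O(E)$. Hence
\[
I(U;U+Z)\le H(\xi)+\tfrac p2\ln(1+O(E))=(1+o(1))\,prE/Q.
\]
Evaluating~\eqref{eq:psi} at one gives $\Psi(U)\le r+o(1)$.

Suppose that $\eta\to\eta_0$ along a subsequence. Then $\eta_0>0$, because $\varphi(\eta)\le\Psi(U)$. Given $\xi=1$, some interferer is active with probability tending to one, and in that case $U\ge g\sqrt{2E}$. The event $\{Y\ge g\sqrt{2\eta E}-E^{1/4}\}$ thus has conditional probability tending to one. Its unconditional probability is at most $p+e^{-(\eta_0g^2-o(1))E}$. By~\eqref{eq:test},
\[
J_U(\eta)\ge2\rho I(\xi;Y)\ge\min\{r,\eta_0g^2Q\}-o(1).
\]
It follows that $\min\{r,\eta_0g^2Q\}+\varphi(\eta_0)\le r$. But $\eta_0g^2Q+\varphi(\eta_0)>r$ by~\eqref{eq:leg}. Hence $\varphi(\eta_0)=0$, i.e., $\eta_0=1$.

Now let $\mathcal G=\{|Y-\sqrt{2\eta E}|\le E^{1/4}\}$. No interferer is active with probability at least $1-p$, so $\Pr(\mathcal G|B_i\ne0)\to1$. The probability that at least $k$ interferers are active is at most $p^k$. If $B_i=0$ and exactly $k$ interferers are active, then $|U-\sqrt{2E}|\ge\delta_k\sqrt{2E}$. With the constant $k_0=\lceil Q/r\rceil$, we obtain
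\[
\Pr(\mathcal G)\le s+p^{k_0}+\sum_{k=0}^{k_0-1}p^ke^{-(\delta_k^2-o(1))E}\le e^{-(R'/Q-o(1))E},
\]
where we used $s\le e^{-E}$, $p^{k_0}\le e^{-E}$ and $R'\le Q$. Lemma~\ref{lem:dict} and~\eqref{eq:test} now give
\[
KR_i\ge2\rho KsE\,(R'/Q-o(1))=R'-o(1).\qedhere
\]
\end{proof}

The step $\eta\to1$ is the familiar threshold behavior of sparse superposition codes; compare~\cite{FJC21}. The sum rate constraint at a receiver applies to $r$, the rate needed to describe the set of active columns. The users' own rates can add up to much more than $r$.

\section{Symmetric IC with strong interference}\label{sec:strong}
\subsection{Sum capacity at low SNR}
The upper and lower bounds of Section~\ref{sec:model} meet when $g\ge1$.

\begin{theorem}\label{thm:main}
For every $Q>0$ and $g\ge1$,
\begin{equation}\label{eq:exact}
C_\infty(Q,g)=\min\{Q,\ \ln(1+g^2Q)+(g-1)^2Q\}.
\end{equation}
Furthermore, there is a function $\epsilon(P)$, tending to zero as $P\to0$, such that for all $K\ge2$ and $g\ge1$,
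\begin{equation}\label{eq:unif}
(1-\epsilon(P))\,\Phi(KP,g)\le C(K,P,g)\le\Phi(KP,g).
\end{equation}
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:conv}. For $g\ge1$ and $k\ge1$ we have $\delta_k=kg-1$, whatever $\bar g$ is. The minimum in Theorem~\ref{thm:ach} is then attained at $k=0$ or $k=1$ and equals $\Phi(Q,g)$. This proves~\eqref{eq:exact}.

For~\eqref{eq:unif}, we must show that $\liminf C/\Phi\ge1$ along every sequence $(K,P,g)$ with $P\to0$. Passing to a subsequence, assume that $Q=KP\to Q_0\in[0,\infty]$ and $g\to g_0\in[1,\infty]$.
\begin{enumerate}
\item $g_0\ge2$\\
Lemma~\ref{lem:ook} gives $C\ge(1-o(1))Q$, and $Q\ge\Phi$.
\item $Q_0=0$, or $Q_0<\infty$ and $g_0=1$\\
TDMA achieves $\ln(1+Q)$, which is $(1-o(1))\Phi$ in both cases.
\item $0<Q_0<\infty$ and $1<g_0<2$\\
Here $K\to\infty$. For $0<Q'<Q_0$ and $1<g'<g_0$, Theorem~\ref{thm:ach} with the interval $[g',2]$ gives $\liminf C\ge\Phi(Q',g')$. Let $Q'\to Q_0$ and $g'\to g_0$.
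\item $Q_0=\infty$ and $g_0<2$\\
Fix $0<\theta<1$. Use on-off keying with power $(1-\theta)P/\theta$ per user for a fraction $\theta$ of the time. Use TDMA with the remaining time and energy. By Lemma~\ref{lem:ook},
\[
C\ge(1-\theta)\Big[(1-o(1))(g-1)^2Q+\ln\Big(1+\frac{\theta Q}{1-\theta}\Big)\Big].
\]
The logarithm is $(1+o(1))\ln(1+g^2Q)$, so $\liminf C/\Phi\ge1-\theta$. Let $\theta\to0$.\qedhere
\end{enumerate}
\end{proof}

The second term in~\eqref{eq:exact} is increasing in $g\ge1$. It is below $Q$ at $g=1$ and above $Q$ at $g=2$. Let $g^*(Q)\in(1,2)$ be the point at which it equals $Q$. Dividing this equation by $Q$ shows that $g^*(Q)\to2$ as $Q\to\infty$. Theorems~\ref{thm:ach} and~\ref{thm:main} give the following.

\begin{corollary}\label{cor:free}
Fix $Q>0$ and $1\le g\le\bar g<\infty$, and let $P=Q/K$. The infimum of the sum capacity over all channels with real cross gains in $[g,\bar g]$ tends to $\Phi(Q,g)$ as $K\to\infty$. This limit equals the interference-free value $Q$ if and only if $g\ge g^*(Q)$. In particular, $a=g^2\ge4$ suffices for every $Q$, and no smaller constant does.
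\end{corollary}

By~\eqref{eq:p2p}, the p2p scheme achieves $\min\{Q,\ln(1+aQ)\}$ in the same limit. It reaches $Q$ only if $a\ge(e^Q-1)/Q$. For example, at $Q=10$ and $a=4$ the many user sum capacity is $10$ nats, while the p2p scheme achieves about $3.71$ nats and would need $a>2200$ to reach $10$.

\subsection{Performance comparison for a fixed number of users}
The gain over the p2p scheme does not require many users or low SNR. The next theorem also shows that the term $(g-1)^2$ in~\eqref{eq:conv} has the correct order for each $K\ge3$.

\begin{theorem}\label{thm:finite}
Let $K\ge3$ and $P>0$, and let $\bar g>1$ be such that $a=\bar g^2$ satisfies~\eqref{eq:strong}. There is $\gamma=\gamma(K,P,\bar g)>0$ such that, for $1\le g\le\bar g$,
\begin{equation}
\gamma(g-1)^2\le C(K,P,g)-C^{p2p}\le c_KP(g-1)^2.
\end{equation}
\end{theorem}
\begin{proof}
The upper bound is~\eqref{eq:conv}, and the case $g=1$ is immediate. Put
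\[
q=P+(K-1)g^2P,\qquad c=\ln(1+q)=C^{p2p},\qquad\kappa=(K-1)\ln(K-1)>0.
\]
For large $\ell$, use the common dictionary scheme with
\[
s=e^{-\ell},\qquad 2\rho s=\mu=\frac{c}{K(\ell+1)-\kappa},\qquad E=P/\mu.
\]
Let $R$ be the rate of each user in Lemma~\ref{lem:dict}. We claim that, along every sequence with $1<g\le\bar g$ and $(g-1)^2\ell\to\infty$,
\begin{equation}\label{eq:claim}
KR\ge c+\mu(\kappa-o(1)).
\end{equation}
The claim implies that there is a constant $L$ such that $KR\ge c+\mu\kappa/2$ whenever $(g-1)^2\ell\ge L$. For $\ell=L/(g-1)^2$, the value of $\mu$ is at least a positive constant times $(g-1)^2$. The theorem follows.

Write $U=U_i$ and $U'=U_i'$. The variable $U'$ is a scaled binomial with parameters $K-1$ and $s$, so
\begin{equation}\label{eq:int}
\Psi(U')\le2\rho H(U')=\mu[(K-1)(\ell+1)-\kappa+o(1)].
\end{equation}
We will show that
\begin{equation}\label{eq:full}
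\Psi(U)\ge c-o(\mu).
\end{equation}
Since $c=\mu[K(\ell+1)-\kappa]$, these two bounds give $R\ge\mu(\ell+1)-o(\mu)$, which is~\eqref{eq:claim}.

Let $\eta$ be a minimizer for $\Psi(U)$, and let $Y=\sqrt\eta U+Z$. Passing to a subsequence, assume that $\eta,g,q,c$ converge to $\eta_0,g_0,q_0,c_0$. Then $\mu\ell\to c_0/K$ and $E/\ell\to KP/c_0$. If $\eta_0=0$, then $\varphi(\eta)\to\infty$ and~\eqref{eq:full} is immediate, so assume $\eta_0>0$.

The values $u=\sqrt{2E}$ and $u=g\sqrt{2E}$ of $U$ have probabilities $s(1-s)^{K-1}$ and $(K-1)s(1-s)^{K-1}$. For either value, the event $\{Y\ge\sqrt\eta u-\ell^{1/4}\}$ has probability tending to one given $U=u$. Its unconditional probability is at most $Ks+e^{-(1-o(1))\eta u^2/2}$. By~\eqref{eq:test},
\begin{equation}\label{eq:coarse}
\liminf\Psi(U)\ge\min\Big\{\eta_0P,\frac{c_0}K\Big\}+(K-1)\min\Big\{\eta_0g_0^2P,\frac{c_0}K\Big\}+\varphi(\eta_0).
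\end{equation}
There are four ways to choose one term from each minimum. By~\eqref{eq:leg}, the two mixed choices give at least
\[
\ln(1+P)+\frac{K-1}Kc_0\qquad\text{and}\qquad\frac{c_0}K+\ln(1+(K-1)g_0^2P).
\]
The first exceeds $c_0$ by~\eqref{eq:strong}. The second exceeds $c_0$ by strict concavity of the logarithm, since $(K-1)g_0^2P\ge(1-1/K)q_0$. The other two choices give $\eta_0q_0+\varphi(\eta_0)$ and $c_0+\varphi(\eta_0)$, each at least $c_0$. Thus~\eqref{eq:full} follows from~\eqref{eq:coarse} unless one of these last two equals $c_0$. We treat these cases separately.
\begin{enumerate}
\item $\eta_0q_0+\varphi(\eta_0)=c_0$\\
Comparison with the first mixed choice gives $\eta_0g_0^2P<c_0/K$. Hence $\lim\eta u^2/(2\ell)<1$ for both values of $u$. The ratio of the density of $Y$ to the standard Gaussian density is at most $1+Kse^{y^2/2}$. Therefore
\[
D(P_{Y|U=u}\|P_Y)\ge\frac{\eta u^2}2-\Ex\ln\big(1+Kse^{(\sqrt\eta u+Z)^2/2}\big).
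\]
The logarithm tends to zero uniformly on $|Z|\le\ell^{1/4}$ and is $O(\ell+Z^2)$ elsewhere, so its expectation tends to zero. Summing over the two values of $u$ gives $J_U(\eta)\ge\eta q-o(\mu)$. Then~\eqref{eq:leg} gives~\eqref{eq:full}.

\item $\eta_0=1$\\
Here $\lim\eta E/\ell=KP/c_0>1$ by~\eqref{eq:strong}. Let $\xi$ be the indicator of $U\ne0$, and let $p=\Pr(\xi=1)=Ks(1-O(s))$. Consider the event $\{Y\ge\sqrt{2\eta E}-\ell^{1/4}\}$. Its probability is $1-O(e^{-\sqrt\ell/2})$ given $\xi=1$, and $\beta_0=o(s)$ given $\xi=0$. Its unconditional probability is thus $\beta=(1+o(1))p$. Use~\eqref{eq:test} for $\xi=1$, and the Hellinger bound $D(P_{Y|\xi=0}\|P_Y)\ge(\sqrt\beta-\sqrt{\beta_0})^2$ for $\xi=0$. We obtain
\[
I(\xi;Y)\ge p[\ln(1/p)+1-o(1)].
\]
Given $\xi=1$, the probability of $B_i\ne0$ tends to $1/K$. The variable $U/\sqrt{2E}$ lies in $1+g\mathbb Z$ if $B_i\ne0$, and in $g\mathbb Z$ otherwise. These sets are at distance $d=\min\{1,g-1\}$, and $d^2E\to\infty$. So $B_i$ can be recovered from $Y$ with vanishing conditional error probability, and Fano's inequality gives $I(U;Y|\xi=1)\ge h_b(1/K)-o(1)$. Since $Kh_b(1/K)=K\ln K-\kappa$,
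\[
I(U;Y)=I(\xi;Y)+pI(U;Y|\xi=1)\ge s[K(\ell+1)-\kappa-o(1)].
\]
Multiplying by $2\rho$ and using $\varphi\ge0$ gives~\eqref{eq:full}.\qedhere
\end{enumerate}
\end{proof}

\begin{corollary}
For $K\ge3$ and any $P>0$, the p2p scheme achieves the sum capacity in the strong interference regime if and only if $a=1$.
\end{corollary}

The gain comes from the term $\kappa$ in~\eqref{eq:int}. Each interfering column could have been sent by any of $K-1$ users, and the receiver saves $\ln(K-1)$ nats by not resolving which. This saving is zero for two users.

\section{Symmetric IC with weak interference}\label{sec:weak}
When $g<1$, several interferers that select the same column can together imitate the amplitude of the intended user. The terms with $k\ge2$ in Theorem~\ref{thm:ach} account for this. We now show that the effect limits every coding scheme. Define
\begin{equation}
\Lambda(Q,g)=\min_{k=0,1,2,\dots}\{k\ln(1+g^2Q)+(1-kg)^2Q\}.
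\end{equation}

\begin{theorem}\label{thm:weak}
For $1/2\le g<1$ and every $Q>0$,
\begin{equation}\label{eq:gap}
\Lambda(Q,g)\le C_\infty(Q,g)\le\Lambda(Q,g)+2.
\end{equation}
For every fixed $g>0$, as $Q\to\infty$,
\begin{equation}\label{eq:slope}
C_\infty(Q,g)=Q\min_{k=0,1,2,\dots}(1-kg)^2+O(\ln Q).
\end{equation}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:ach} with $\bar g=g$ gives $C_\infty\ge\Lambda$ for every $g>0$.

For the upper bounds, partition the interferers of user $i$ into $m$ possibly empty sets $T_1,\dots,T_m$. Put $\tilde X_j=X_j/\sqrt m$ and $\tilde S_T=S_T/\sqrt m$. Then $\sqrt mY_i$ can be written as the sum of the $m$ signals $\tilde X_i+mg\tilde S_{T_t}+Z^{(t)}$, with independent standard noises. These signals are conditionally independent given $X_i$, so
\begin{equation}\label{eq:split}
I(X_i;Y_i)\le\sum_{t=1}^mI(\tilde X_i;\tilde X_i+mg\tilde S_{T_t}+Z).
\end{equation}
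Let $\tilde D_k$ denote $D_k$ for the inputs $\tilde X_j$, which have power $P/m$, and the cross gain $mg$.

First take $K=m(k-1)+1$, and average~\eqref{eq:split} over $i$ and over all partitions into sets of size $k-1$. This gives $KD_K\le Km\tilde D_k\le m^2k\tilde D_k$. Apply~\eqref{eq:single} and let $k\to\infty$ with $P=Q/K$. For every $m\ge1$ we obtain
\begin{equation}\label{eq:m}
C_\infty(Q,g)\le m^2\ln(1+g^2Q)+(1-mg)^2Q+2m(1-mg)^+/g.
\end{equation}
Together with $\Lambda\le C_\infty\le Q$, this proves~\eqref{eq:slope}.

Now let $1/2\le g<1$ and $m=2$. Order the users, and let $T_1$ and $T_2$ contain those before and after $i$. Summing~\eqref{eq:split} over $i$ and averaging over all orders gives $KD_K\le2\sum_k\tilde D_k$. Since $2g\ge1$, \eqref{eq:tele} applies and yields
\begin{equation}\label{eq:two}
C_\infty(Q,g)\le2\ln(1+2g^2Q)+(2g-1)^2Q.
\end{equation}
For these $g$, the minimum in $\Lambda$ is attained at some $k\le2$. The term $k=0$ is itself an upper bound on $C_\infty$. The bound~\eqref{eq:m} with $m=1$ exceeds the term $k=1$ by at most $2$. The bound~\eqref{eq:two} exceeds the term $k=2$ by at most $2\ln2$. This proves~\eqref{eq:gap}.
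\end{proof}

The gap in~\eqref{eq:gap} is for the sum of all rates. By~\eqref{eq:slope}, the many user sum capacity grows linearly in the total power unless $1/g$ is an integer, while the p2p scheme always grows logarithmically. The exceptional gains resemble the loss of degrees of freedom at rational gains found in~\cite{EtOr09}.

\section{Concluding remarks}\label{sec:con}
We determined the low SNR sum capacity of the symmetric IC with real cross gain at least one, uniformly in the number of users. In the many user limit, the optimal transmitters need no message splitting and no knowledge of individual cross gains. They do need block synchronization and a common dictionary, and this amount of coordination improves on the p2p scheme by a factor that is unbounded in the total power.

The achievability part of Theorem~\ref{thm:main} is asymptotic. The energy per column is only of order $\ln K$, so convergence should be expected to be slow, and we have not addressed decoding complexity. We have not determined the exact sum capacity for fixed $K\ge3$ and $P$ in the strong interference regime with $a>1$, nor the exact value of $C_\infty$ for $a<1$. A natural next step is to sharpen the constants in Theorem~\ref{thm:finite} for three users.

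\end{document}
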